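\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\hat{\mathcal U}}

\title{Sharp perturbation bounds for the spectral clustering of block-cyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blocks of a block-cyclic graph are encoded in the eigenvectors of its transition matrix that belong to the $k$-th roots of unity. Van Lierde, Chow and Delvenne bounded the effect of appending edges of relative weight $\rho$ by a term of order $\sqrt\rho$ and an unspecified remainder. We prove bounds that are linear in $\rho$ and have no remainder. For an explicit mixing parameter $\kappa$, the invariant subspace encoding the blocks persists whenever $\rho\kappa<3-2\sqrt2$, and its entrywise error is at most the smaller root of $\delta=\rho\kappa(1+\delta)(2+\delta)$. Its eigenvalues can be matched with the roots of unity within $74\rho$, whatever the number of nodes, the number of blocks and the degrees. The threshold and the bound $\delta$ are best possible, and the leading term $2\rho\kappa$ is attained on every graph. We deduce an exact recovery guarantee, and we determine up to an absolute factor how much perturbation the dominant subspace of any given block-cycle can withstand.

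\medskip
\noindent\textbf{keywords:} Spectral clustering, directed graph, cyclic graph, periodic Markov chain, invariant subspace, ergodicity coefficient.
\end{abstract}

\section{Introduction}

In a network describing a circulation, the nodes often fall into $k$ groups that are visited in a fixed cyclic order. If every edge respects this order, a graph search finds the groups. A few stray edges defeat such a search. Van Lierde, Chow and Delvenne \cite{VCD} therefore proposed the Block-Cyclic Spectral (BCS) clustering algorithm, which embeds the nodes using the $k$ eigenvalues of largest modulus of the transition matrix.

Their main theorem \cite[Theorem 2]{VCD} supports this algorithm as follows. Let $P$ be the transition matrix of a strongly connected block-cycle on $n$ nodes, and let $f$ be its stationary distribution. Append edges so that no out-degree grows by a factor of more than $1+\rho$. Then each $k$-th root of unity $\lambda_l$ and its unit eigenvector $u^l$ have perturbed counterparts with
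\begin{equation}\label{old}
\begin{split}
|\hat\lambda_l-\lambda_l|&\le \sqrt{2n}\,\|f\|_2\sqrt{\sigma\rho}+\mathcal O(\sigma\rho),\\
\|\hat u^l-u^l\|_2&\le\sqrt2\,\|(\lambda_lI-P)^\#\|_2\sqrt{\sigma\rho}+\mathcal O(\sigma\rho).
\end{split}
\end{equation}
Here $\#$ denotes the Drazin inverse, and $\sigma$ is the largest ratio $\hat d^{in}_j/\hat d^{out}_i$ over the edges $(i,j)$ of the perturbed graph.

The remainders in \eqref{old} depend on the graph, so these bounds certify no particular value of $\rho$. They do not say whether the $\hat\lambda_l$ are still the eigenvalues of largest modulus, which are those that the algorithm selects. They also treat each eigenvalue in isolation, although neighbouring roots of unity are only about $2\pi/k$ apart.

In this paper we replace \eqref{old} by a theorem that settles these three points. Lowering $\sqrt\rho$ to $\rho$ in the first-order term is not difficult. Our main contributions are the optimal nonlinear bound with its optimal range of validity, an eigenvalue bound that holds when $\rho$ far exceeds $1/k$, and lower bounds that apply to every block-cycle.

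Section \ref{related} reviews earlier work. Section \ref{bounds} states the main theorem and section \ref{optimal} shows in what sense it is optimal. Section \ref{clustering} draws the consequences for clustering. All proofs are in the appendix.

\section{Related work}\label{related}

\subsection{Spectral methods for cyclic patterns}

The closest earlier result is \eqref{old}. Much of the later work on directed clustering uses Hermitian matrices in place of $P$ \cite{CLSZ,LS}. Lange, Liu, Peyerimhoff and Post \cite{LLPP} proved Cheeger inequalities for such matrices. Tyler and Zanetti \cite{TZ} analysed the resulting algorithms for cyclic patterns, and Vadhan and Zhang \cite{VZ} used them to find many nearly periodic components. These results need only an average bound on the number of stray edges, and their conclusions are averages as well. They do not concern the non-normal matrix used by BCS. As in \cite{VCD}, we bound the perturbation at each node, and we obtain conclusions at each node.

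\subsection{Perturbation of stochastic matrices}

Our fixed-point argument follows Stewart \cite{Ste}, who reduced the perturbation of an invariant subspace to a quadratic matrix equation. Damle and Sun \cite{DS} used this approach for row-wise bounds on symmetric matrices. The parameter $\kappa$ is a periodic analogue of the ergodicity coefficient of the group inverse, which Seneta \cite{Sen91,Sen93} introduced as a condition number for stationary distributions; see also \cite{KNS}. MacKay \cite{Mac} studied the persistence of spectral projections in norms of Dobrushin type. The point specific to block-cycles is that the linear part of Stewart's equation can be inverted with norm exactly $\kappa$, with no loss in $k$.

Szehr's resolvent estimate for power-bounded matrices \cite{Sze} gives, with no mixing assumption, an eigenvalue within $\mathcal O(n\rho)$ of each $\lambda_l$. Mehta and Schulman \cite{MS} found that a polynomial loss in $n$ is unavoidable in the related problem of comparing edge expansion with the spectral gap. Our eigenvalue bound has no such loss. Its proof counts zeros by Backlund's method, known from the theory of the zeta function \cite[Section 9.4]{Tit}.

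\section{Perturbation bounds for block-cycles}\label{bounds}

\begin{definition}[Block-cycle and perturbation]
A weighted directed graph $G=(V,E,W)$ is a block-cycle of $k\ge2$ blocks if it has a directed cycle of length $k$ and a map $\tau:V\to\mathbb Z_k$ with $\tau(j)=\tau(i)+1$ for all $(i,j)\in E$. A perturbation of level $\rho>0$ is a weight matrix $\hat W\ge W$ such that
\[
\rho_i:=\frac{\hat d^{out}_i-d^{out}_i}{d^{out}_i}\le\rho\qquad\text{for all }i\in V.
\]
\end{definition}

We allow self-loops and additional weight on existing edges, so all perturbations considered in \cite{VCD} are included. Throughout, $G$ is a strongly connected block-cycle, and $P$ and $\hat P$ are obtained by normalizing the rows of $W$ and $\hat W$. We write $i\sim j$ when $\tau(i)=\tau(j)$. By the Perron--Frobenius theorem, the eigenvalues of $P$ of modulus one are the \emph{cycle eigenvalues} $\lambda_l=e^{2\pi\ii l/k}$, $0\le l<k$. They are simple, with eigenvectors $u^l_j=\lambda_l^{\tau(j)}$ \cite[Theorem 1]{VCD}.

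The symbol $\|\cdot\|$ denotes the largest absolute row sum of a matrix. It is thus the maximum norm on column vectors and the $1$-norm on row vectors. For a vector or matrix $X$ with rows $X_i$, $i\in V$, its oscillation within blocks is
\[
\osc(X)=\max_{i\sim j}\|X_i-X_j\|.
\]
Let $B$ be the $n\times k$ matrix of block indicators. Let $F$ be the $k\times n$ matrix of stationary block averages, with $F_{bj}=kf_j$ if $\tau(j)=b$ and $F_{bj}=0$ otherwise. Then $\Pi=BF$ projects onto the vectors that are constant on blocks, which form the span of the $u^l$. For $|z|\ge1$ put
\[
Z(z)=\sum_{t\ge0}z^{-t-1}P^t(I-\Pi),\qquad
\kappa(z)=\max\{\osc(Z(z)x):x\in\mathbb C^n,\ \osc(x)\le1\}.
\]
Our two parameters are
\[
\kappa=\kappa(1),\qquad K=\max_{|z|=1}\kappa(z)\ge\kappa .
\]
Both measure how long a random walk remembers its starting position within a block.

\begin{definition}[Distortion and dominant subspace]
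The distortion of a $k$-dimensional subspace $\mathcal Y\subseteq\mathbb C^n$ is
\[
\Delta(\mathcal Y)=\sup_{y\in\mathcal Y\setminus\{0\}}\frac{\osc(y)}{\|Fy\|}\in[0,\infty].
\]
If $k$ eigenvalues of $\hat P$, counted with multiplicity, have strictly larger modulus than all the others, the sum of their generalized eigenspaces is the dominant subspace.
\end{definition}

The distortion vanishes only for the span of the $u^l$. It is an entrywise measure: every $y\in\mathcal Y$ satisfies $\|y-\Pi y\|\le\Delta(\mathcal Y)\|y\|$.

For $0<x<3-2\sqrt2$, let $\varphi(x)$ be the smaller root of $\varphi=x(1+\varphi)(2+\varphi)$, that is,
\[
\varphi(x)=\frac{1-3x-\sqrt{1-6x+x^2}}{2x}=2x+6x^2+22x^3+\cdots,
\]
and put $\varphi(0)=0$. This function is increasing, with $\varphi(x)<\sqrt2$ and $\varphi(x)\le9x$.

\begin{theorem}\label{main}
Consider a perturbation of level $\rho$ with $\rho\kappa<3-2\sqrt2$. Put $\delta=\varphi(\rho\kappa)$ and $\eta=\rho(1+\delta)$.
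\begin{enumerate}
\item $\hat P$ has exactly one $k$-dimensional invariant subspace $\U$ of distortion at most $\sqrt2$. It has a real basis, and $\Delta(\U)\le\delta$.
\item The $k$ eigenvalues of $\hat P$ on $\U$ can be numbered so that, for all $l$,
\[
|\hat\lambda_l-\lambda_l|\le74\rho,\qquad |\hat\lambda_l|\ge\frac{1-\eta}{1+\rho}.
\]
\item Suppose also that $k\eta<1$. Put $\omega=\delta+k\eta(1+\delta)$, so that $\omega<4$. The numbering and eigenvectors $\hat u^l\in\U$ can be chosen so that $\|\hat u^l-u^l\|\le\omega$ and
\[
|\hat\lambda_l-\lambda_l|\le2(1+\omega)\sum_i\frac{f_i\rho_i}{1+\rho_i},\qquad
\frac{\|\hat u^l-u^l\|_2}{\|u^l\|_2}\le(1+\omega)^2\rho\,\|(\lambda_lI-P)^\#\|_2 .
\]
\item If $\rho K<3-2\sqrt2$, then $\U$ is the dominant subspace of $\hat P$.
\end{enumerate}
\end{theorem}

We first compare this with \eqref{old}. We always have $n\|f\|_2^2\ge1$. We also have $\sigma\ge1$, because $\sigma$ bounds every column sum of $\hat P$. The leading terms of \eqref{old} are therefore at least $\sqrt{2\rho}$ and $\sqrt{2\rho}\,\|(\lambda_lI-P)^\#\|_2$. For a fixed graph and $\rho\to0$, part 3 replaces them by $(2+o(1))\rho$ and $(1+o(1))\rho\,\|(\lambda_lI-P)^\#\|_2$.

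Parts 1, 2 and 4 reach beyond the range of first-order theory. The Drazin inverse has norm at least $1/|\lambda_1-\lambda_0|\ge k/(2\pi)$, so \eqref{old} deteriorates with the number of blocks. The next proposition shows that $\kappa$ and $K$ need not.

\begin{proposition}\label{param}
Write $Z=Z(1)$ and $\bar d(t)=\frac12\max_{i\sim j}\|(P^t)_i-(P^t)_j\|$. Then
\[
\kappa=\frac12\max_{i\sim j}\|Z_i-Z_j\|\le\sum_\mu\frac1{1-\mu},
\qquad
K\le\frac{t}{1-\bar d(t)}\quad\text{if }t\ge1,\ \bar d(t)<1,
\]
where $\mu$ runs over the $n-k$ eigenvalues of $P$ that are not cycle eigenvalues.
\end{proposition}

For example, suppose that $\sum_r\min(P_{ir},P_{jr})\ge\alpha>0$ whenever $i\sim j$. Then $K\le1/\alpha$. Hence parts 1, 2 and 4 hold for all $\rho\le0.17\alpha$, with no condition on $k$, on the sizes of the blocks or on the degrees.

\section{Optimality of the bounds}\label{optimal}

The perturbations constructed in this section have no self-loops. First, the function $\varphi$ cannot be lowered at any point, and the constant $3-2\sqrt2$ cannot be raised in part 1 or in part 4.

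\begin{theorem}\label{extremal}
Let $k$ be even, $\kappa_0\ge1$ and $\rho>0$. There are block-cycles $G_\varepsilon$, $0<\varepsilon<1$, with $2k$ nodes and $\kappa=K=\kappa_0$, and perturbations of level $\rho$, with the following properties.
\begin{enumerate}
\item If $\rho\kappa_0<3-2\sqrt2$, then $\Delta(\U)\to\delta$ and $\min_l|\hat\lambda_l|\to(1-\eta)/(1+\rho)$ as $\varepsilon\to0$.
\item If $3-2\sqrt2<\rho\kappa_0<3+2\sqrt2$ and $\varepsilon$ is small, then $\hat P$ has no dominant subspace. If moreover $k=2$, every invariant plane with a real basis has infinite distortion.
\end{enumerate}
\end{theorem}

Second, $\kappa$ is the correct parameter for each individual graph.

\begin{theorem}\label{every}
For every $G$ and every $\rho>0$ there is a perturbation of level $\rho$ such that each $k$-dimensional invariant subspace of $\hat P$ of finite distortion $\Delta$ satisfies
\[
\Delta\ge\rho\kappa\,(2-3\Delta-\Delta^2).
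\]
In particular $\Delta\ge\min(1/2,\rho\kappa/4)$.
\end{theorem}

Together with theorem \ref{main}, this shows that on every block-cycle the worst-case distortion of $\U$ is $2\rho\kappa+\mathcal O((\rho\kappa)^2)$, with an absolute implied constant.

Third, the eigenvalue bound also needs a hypothesis on $\rho\kappa$.

\begin{theorem}\label{collapse}
For each $k\ge2$ there are block-cycles with arbitrarily large $n$ and $\kappa\le n$, and perturbations of level $\rho\le6(\log k)/n$, such that $\hat P$ has no eigenvalue within $2/(5k)$ of any of $\lambda_1,\dots,\lambda_{k-1}$. In these examples $\sigma\le3$ and $n\|f\|_2^2\le3$.
\end{theorem}

For $k=2$, the displacement of the eigenvalue $-1$ is thus at most $74\rho$ when $\rho\kappa\le0.17$. It can be $1/5$, with $\rho$ arbitrarily small, when $\rho\kappa\le4.2$. The examples also show that, for fixed $k$, the constant implied in the first line of \eqref{old} must grow at least linearly with $n$.

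\section{Spectral clustering algorithm with exact recovery}\label{clustering}

When $k\rho$ is large, we control the dominant subspace but not the individual eigenvectors. Algorithm \ref{alg} therefore keeps the spectral step of BCS and replaces k-means by a rule that does not depend on the choice of a basis.

\begin{algorithm}[h]
\caption{BCS clustering with basis-independent rounding}\label{alg}
\textbf{Input:} Weight matrix $\hat W$ and number of blocks $k$;\\
\textit{Step 1:} Compute a real basis $\Gamma\in\mathbb R^{n\times k}$ of the dominant subspace of $\hat P$;\\
\textit{Step 2:} Choose an unassigned node $i$. For each unassigned $j$, solve the linear program $d(i,j)=\max\{(\Gamma c)_i-(\Gamma c)_j: c\in\mathbb R^k,\ \|\Gamma c\|\le1\}$;\\
\textit{Step 3:} Form a cluster from the nodes with $d(i,j)\le1/2$. Return to step 2 while nodes remain;\\
\textbf{Output:} The clusters.
\end{algorithm}

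Call a perturbation \emph{benign} if the dominant subspace of $\hat P$ exists and has distortion at most $1/2$. Let $\rho^*(G)$ be the supremum of the levels at which all perturbations are benign.

\begin{theorem}\label{recovery}
Algorithm \ref{alg} returns exactly the blocks of $G$ for every benign perturbation. All perturbations with $\rho K\le2/15$ are benign. Moreover, every $G$ with $n>k$ satisfies
\[
\frac{2}{15K}\le\rho^*(G)\le\frac{6000}{K}.
\]
\end{theorem}

For instance, if consecutive blocks are completely joined by edges of equal weight, then $K\le1$. An adversary may then increase every out-degree by $13\%$, placing the new edges at will, and no node is misclassified. The upper bound on $\rho^*$ uses a perturbation that may contain self-loops. It concerns the dominant subspace and does not exclude recovery by other methods.

\section{Conclusion}

The stability of the cycle eigenvalues and of their invariant subspace is governed by $\rho\kappa$, and their dominance by $\rho K$. In both cases the best threshold valid for all $k$ is $3-2\sqrt2$. We do not know the best threshold for a fixed odd $k$, and we have not optimized the constants $74$ and $6000$. It remains open whether the exact recovery guarantee extends from $\rho K\le2/15$ to the whole range $\rho K<3-2\sqrt2$.

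\section*{Appendix}

\subsection*{Preliminaries}

Let $C$ be the $k\times k$ permutation matrix with $C_{b,b+1}=1$. Its eigenvectors are $v^l=(\lambda_l^b)_{b\in\mathbb Z_k}$, and $u^l=Bv^l$. Each block has stationary mass $1/k$, and
\[
FB=I,\qquad PB=BC,\qquad FP=CF,\qquad\|B\|=\|F\|=1 .
\]
Hence $\Pi$ commutes with $P$, and $P$ has spectral radius less than one on $\ker F$. The series $Z(z)$ therefore converges, and
\[
Z(z)(zI-P)=(zI-P)Z(z)=I-\Pi,\qquad Z(z)B=0,\qquad FZ(z)=0 .
\]
The maximum principle gives $\kappa(z)\le K$ for all $|z|\ge1$.

A perturbation of level $\rho$ satisfies $(1+\rho)\hat P\ge P$ entrywise. Thus
\[
T:=(1+\rho)\hat P=P+\rho Q\qquad\text{with $Q$ stochastic.}
\]
Conversely, every stochastic $Q$ arises in this way, by appending the weights $\rho d^{out}_iQ_{ij}$.

We shall use the inequalities
\begin{equation}\label{osc}
\osc(H)\le2\|H\|,\qquad\osc(HN)\le\osc(H)\|N\|,\qquad\|X\|\le\osc(X)\ \text{ if }FX=0 .
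\end{equation}
The last one holds because $X_i=\sum_jF_{\tau(i)j}(X_i-X_j)$. Next, let $c$ be a real row vector with $cB=0$. It is a nonnegative combination of differences $\mathbf e_j-\mathbf e_{j'}$ of unit row vectors with $j\sim j'$, with coefficients summing to $\|c\|/2$. Hence
\begin{equation}\label{transport}
\|cH\|\le\tfrac12\|c\|\osc(H),
\end{equation}
with equality when $H$ is the indicator vector of $\{j:c_j>0\}$.

\begin{proof}[Proof of proposition \ref{param}]
The formula for $\kappa$ follows from \eqref{transport} with $c=Z_i-Z_j$. The same inequality gives $\osc(P^tx)\le\bar d(t)\osc(x)$ and $\osc(Px)\le\osc(x)$. Therefore
\[
\osc(P^s(I-\Pi)x)=\osc(P^sx)\le\bar d(t)^{\lfloor s/t\rfloor}\osc(x),
\]
and summing over $s$ bounds $K$.

For the eigenvalue bound we adapt \cite{Sen93}. On the block of a node $j$, the matrix $P^k$ is an irreducible aperiodic chain with stationary distribution $kf$, and the corresponding diagonal block of $Z$ is its deviation matrix. For $r\sim j$, the difference $Z_{jj}-Z_{rj}$ equals $kf_j$ times the mean hitting time of $j$ from $r$ in this chain \cite[Lemma 2.12]{AF}. So $Z_{rj}\le Z_{jj}$. For any $i$, we have $Z_{ij}=\sum_{r\sim j}(P^s)_{ir}Z_{rj}\le Z_{jj}$, where $0\le s<k$ represents $\tau(j)-\tau(i)$. The rows of $Z$ sum to zero, so
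\[
\tfrac12\|Z_i-Z_{i'}\|=\sum_j(Z_{ij}-Z_{i'j})_+\le\sum_j(Z_{jj}-Z_{i'j})=\tr Z=\sum_\mu\frac1{1-\mu}.\qedhere
\]
\end{proof}

\subsection*{The equation of an invariant subspace}

\begin{lemma}\label{sylv}
For $H\in\mathbb C^{n\times k}$, the system $XC-PX=(I-\Pi)H$, $FX=0$ has a unique solution $X=\mathcal S(H)$. Its rows are
\begin{equation}\label{rows}
\mathcal S(H)_i=\sum_jZ_{ij}\,H_j\,C^{\tau(i)-\tau(j)-1},
\end{equation}
and $\osc(\mathcal S(H))\le\kappa\osc(H)$.
\end{lemma}

\begin{proof}
The series $\sum_{t\ge0}P^t(I-\Pi)HC^{-t-1}$ is a solution, by telescoping. A solution of the homogeneous system satisfies $X=P^tXC^{-t}\to0$, which gives uniqueness. The entry $(i,j)$ of $P^t(I-\Pi)$ vanishes unless $t\equiv\tau(j)-\tau(i)\pmod k$. As $C^k=I$, this proves \eqref{rows}.

Let $i$ and $i'$ lie in block $b$. The matrix with rows $H_jC^{b-\tau(j)-1}$ has the same oscillation as $H$, since all rows in a block undergo the same permutation. Apply \eqref{transport} to this matrix with $c=Z_i-Z_{i'}$.
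\end{proof}

\begin{lemma}\label{ricc}
A $k$-dimensional subspace has finite distortion if and only if it is the range of a matrix $Y=B+X$ with $FX=0$. This matrix is unique, the distortion equals $\osc(X)$, and $\|Y\|\le1+\osc(X)$. The subspace is invariant under $T$ if and only if
\[
X=\Phi(X):=\rho\,\mathcal S\big((I-XF)Q(B+X)\big),
\]
and in that case $TY=YM$ with $M=C+\rho FQY$.
\end{lemma}

\begin{proof}
By \eqref{osc}, a nonzero vector in $\ker F$ has positive oscillation. So the distortion is finite exactly when $F$ is injective on the subspace. This means that the subspace has a basis $Y$ with $FY=I$, which is then unique. For $y=Yv$ we have $Fy=v$ and $\osc(y)=\max_{i\sim j}|(X_i-X_j)v|$. Maximizing over $\|v\|\le1$ gives $\osc(X)$. The bound on $\|Y\|$ follows from \eqref{osc}.

Invariance means $TY=YM$ for some $M$, and multiplying by $F$ identifies $M$. The equation then reads $XC-PX=\rho(I-YF)QY$. Since $I-YF=(I-\Pi)(I-XF)$, lemma \ref{sylv} applies.
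\end{proof}

\subsection*{Perturbation of a cyclic permutation}

\begin{lemma}\label{match}
Let $N\in\mathbb C^{k\times k}$ and $\|N\|\le\eta$, where $\eta>0$. The eigenvalues of $C+N$ satisfy $1-\eta\le|\mu|\le1+\eta$, and they can be numbered so that $|\mu_l-\lambda_l|\le30\eta$ for all $l$. If $k\eta<1$, then in addition $\mu_l$ has an eigenvector $v^l+w$ with $(v^l)^*w=0$ and $\|w\|\le k\eta$.
\end{lemma}

\begin{proof}
The bound on the moduli holds because $C$ is an isometry.

\emph{Step 1: the case $k\eta<1$.} Write $v=v^l$, $\lambda=\lambda_l$ and $y=v^*/k$, so that $\|y\|=1$. Put
\[
R_l=\sum_{s=0}^{k-1}\frac{k-1-2s}{2k}\,\lambda^{-s-1}C^s .
\]
Direct computation gives $(\lambda I-C)R_l=I-vy$, $yR_l=0$ and $\|R_l\|\le k/4$. The map $w\mapsto R_l(I-wy)N(v+w)$ sends the set $\{w:yw=0,\ \|w\|\le k\eta\}$ into itself, because $\frac k4(1+k\eta)^2\eta\le k\eta$. By Brouwer's theorem it has a fixed point $w$, and then
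\[
(\lambda I-C)w=(I-(v+w)y)N(v+w).
\]
This says that $v+w$ is an eigenvector with eigenvalue $\mu_l=\lambda+yN(v+w)$. We have $|\mu_l-\lambda_l|<2\eta<2/k\le\sin(\pi/k)$. Hence the $\mu_l$ are distinct and exhaust the spectrum.

If $\eta\ge2/29$, any numbering gives $|\mu_l-\lambda_l|\le2+\eta\le30\eta$. We may now assume $1/k\le\eta<2/29$. Put $h=3\eta$, so that $kh\ge3$, and let $p(z)=\det(zI-C-N)$.

\emph{Step 2: the polynomial outside an annulus.} Suppose $|z|\ge e^h$ or $|z|\le e^{-h}$, and let
\[
R=(zI-C)^{-1}=(z^k-1)^{-1}\sum_{s=0}^{k-1}z^{k-1-s}C^s .
\]
Each entry of $R$ has modulus at most $(1-e^{-3})^{-1}<1.06$. Also $\|R\|\le(1-e^{-h})^{-1}$ and $1-e^{-h}\ge h(1-h/2)\ge8\eta/3$, so $\|NR\|\le3/8$. Writing $(NR)^s=((NR)^{s-1}N)R$, we see that each entry of $(NR)^s$ has modulus at most $1.06\,\eta(3/8)^{s-1}$. Therefore
\[
\Big|\sum_{s\ge1}\frac{\tr (NR)^s}{s}\Big|\le1.06\,k\eta\cdot\frac83\log\frac85<1.4\,k\eta .
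\]
We have $p(z)=(z^k-1)\det(I-NR)$, and $|\log(1-\zeta)|<0.1\le0.1\,k\eta$ for $|\zeta|\le e^{-3}$. It follows that
\begin{equation}\label{psi}
p(z)=z^ke^{\psi_+(z)}\ \ (|z|\ge e^h),\qquad p(z)=-e^{\psi_-(z)}\ \ (|z|\le e^{-h}),
\end{equation}
where $\psi_\pm$ are continuous and $|\psi_\pm|\le kh/2$. By the maximum principle,
\begin{equation}\label{growth}
|p(z)|\le e^{kh/2}\max(|z|,e^h)^k\qquad\text{for all }z\in\mathbb C .
\end{equation}

\emph{Step 3: crossing the annulus.} Let $\theta\in\mathbb R$ not be an argument of a zero of $p$. Let $A(\theta)$ be the increment of $\arg p$ along the segment from $e^{-h+\ii\theta}$ to $e^{h+\ii\theta}$. Define the entire functions
\[
g(w)=\frac{p(e^{h+w+\ii\theta})}{p(e^{h+\ii\theta})},\qquad g_1(w)=\tfrac12\big(g(w)+\overline{g(\bar w)}\big).
\]
Then $g_1(0)=1$. By \eqref{psi} and \eqref{growth}, $\log|g_1(w)|\le kh+k\max(\operatorname{Re}w,0)$. Jensen's formula on the circle $|w|=2eh$ shows that the number $J$ of zeros of $g_1$ in $|w|\le2h$ satisfies $J\le kh(1+2e/\pi)$. On the real axis $g_1=\operatorname{Re}g$. As $w$ moves from $0$ to $-2h$, the argument of $g$ starts at zero and meets at most $J$ odd multiples of $\pi/2$. Hence
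\begin{equation}\label{radial}
|A(\theta)|\le(J+\tfrac12)\pi\le(\pi+2e)kh+\pi/2 .
\end{equation}

\emph{Step 4: counting zeros.} By \eqref{psi}, the number $\nu(\theta)$ defined by
\[
2\pi\nu(\theta)=k\theta-\pi+\operatorname{Im}\psi_+(e^{h+\ii\theta})-\operatorname{Im}\psi_-(e^{-h+\ii\theta})-A(\theta)
\]
is an integer, and $\nu(\theta+2\pi)=\nu(\theta)+k$. The argument principle, applied to a sector of the annulus, shows that $\nu(\theta')-\nu(\theta)$ is the number of zeros with argument in $(\theta,\theta')$, for $\theta<\theta'<\theta+2\pi$. So the numbers $\theta_l=\inf\{\theta:\nu(\theta)\ge l\}$, $0\le l<k$, are arguments of the zeros $\mu_0,\dots,\mu_{k-1}$, suitably numbered. By \eqref{radial},
\[
|2\pi\nu(\theta)-k\theta+\pi|\le(1+\pi+2e)kh+\pi/2 .
\]
Let $\theta$ tend to $\theta_l$ from the right, where $\nu\ge l$, and from the left, where $\nu\le l-1$. This gives $|\theta_l-2\pi l/k|\le(1+\pi+2e)h<29\eta$. Adding the radial error $\eta$ completes the proof.
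\end{proof}

\subsection*{Proof of theorem \ref{main}}

\emph{Part 1.} On the space $\{X:FX=0\}$ the oscillation is a norm. Write $Y=B+X$. Lemma \ref{sylv} and \eqref{osc} give
\[
\osc\Phi(X)\le\rho\kappa\big(\osc(QY)+\osc(XFQY)\big)\le\rho\kappa(2+\osc X)(1+\osc X).
\]
So $\Phi$ maps the ball of radius $\delta$ into itself. For $X,X'$ of oscillation at most $\sqrt2$, put $D=X-X'$. Then
\[
\Phi(X)-\Phi(X')=\rho\,\mathcal S(QD-DFQY-X'FQD),
\]
whose oscillation is at most $\rho\kappa\,(2+(1+\sqrt2)+\sqrt2)\osc(D)$. The factor $\rho\kappa(3+2\sqrt2)$ is less than one. Hence $\Phi$ has a fixed point $X$ in the ball of radius $\delta$, and no other fixed point in the ball of radius $\sqrt2$. It is real, being the limit of the iterates of $0$. Lemma \ref{ricc} proves part 1. We keep $X$, $Y$ and $M$ for the rest of the proof.

\emph{Part 2.} We have $\|M-C\|\le\rho\|Y\|\le\eta$. Number the eigenvalues $\mu_l$ of $M$ as in lemma \ref{match}. Then $\hat\lambda_l=\mu_l/(1+\rho)$ has modulus at least $(1-\eta)/(1+\rho)$, and
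\[
|\hat\lambda_l-\lambda_l|\le30\eta+\rho\le(31+30\sqrt2)\rho<74\rho .
\]

\emph{Part 3.} Take $w$ from lemma \ref{match} and put $\hat u=Y(v^l+w)$ and $u=u^l$. Then
\[
\|\hat u-u\|\le\|w\|+\|X\|(1+\|w\|)\le\omega .
\]
The row vector $\ell=(v^l)^*F/k$ satisfies $\ell P=\lambda_l\ell$, $|\ell_i|=f_i$ and $\ell\hat u=\ell u=1$. Thus $\hat\lambda_l-\lambda_l=\ell(\hat P-P)\hat u$. Row $i$ of $\hat P-P$ has norm at most $2\rho_i/(1+\rho_i)$, which proves the eigenvalue bound.

Likewise $|\mu_l-\lambda_l|=\rho|\ell Q\hat u|\le\rho(1+\omega)$. We have $(\lambda_lI-P)^\#u=0$ and $(\lambda_lI-P)^\#(\lambda_lI-P)=I-u\ell$. So the equation $T\hat u=\mu_l\hat u$ gives
\[
\hat u-u=(\lambda_lI-P)^\#\big[\rho Q\hat u-(\mu_l-\lambda_l)(\hat u-u)\big].
\]
The entries of the bracket have modulus at most $\rho(1+\omega)^2$, and $\|u\|_2=\sqrt n$. This proves the Euclidean bound.

\emph{Part 4.} The matrix $I-YF$ projects onto $\ker F$ along $\U$. The remaining $n-k$ eigenvalues of $T$ are therefore those of $(I-YF)T$ on $\ker F$. Let $z$ be one of them, so that
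\[
Px+\rho(I-YF)Qx=zx,\qquad Fx=0,\qquad\osc(x)=1 .
\]
Suppose that $|z|\ge1-\eta$, and choose $z_0$ with $|z_0|\ge1$ and $|z_0-z|\le\eta$. Since $Z(z_0)B=0$,
\[
x=Z(z_0)\big[(z_0-z)x+\rho(I-XF)Qx\big].
\]
Taking oscillations and using $\|x\|\le1$, we obtain
\[
1\le K\big(\eta+\rho(2+\delta)\big)=\rho K(3+2\delta)<(3-2\sqrt2)(3+2\sqrt2)=1,
\]
a contradiction. So $|z|<1-\eta$, whereas all eigenvalues of $M$ have modulus at least $1-\eta$. \qed

\subsection*{Proof of theorem \ref{extremal}}

Put $a=1/\kappa_0$ and $\beta=(1-\varepsilon,\varepsilon)$. On the nodes $\mathbb Z_k\times\{1,2\}$ define
\[
A_\varepsilon=(1-a)I+a\mathbf 1\beta,\qquad W=P=C\otimes A_\varepsilon,
\]
\[
Q=C^{1+k/2}\otimes\begin{pmatrix}0&1\\0&0\end{pmatrix}+C\otimes\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The matrix $A_\varepsilon$ is positive, so this is a strongly connected block-cycle, with $F=I\otimes\beta$. The matrix $P$ acts on the vector of differences $(x_{b,1}-x_{b,2})_b$ as $(1-a)C$. Hence $\kappa(z)\le1/a$, with equality at $z=1$, and $\kappa=K=\kappa_0$.

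On $v^l\otimes\mathbb C^2$, the matrix $T$ acts as $\lambda_lL_l$, where
\[
L_l=A_\varepsilon+\rho\begin{pmatrix}0&(-1)^l\\0&1\end{pmatrix}.
\]
For even $l$, the eigenvalues of $L_l$ are $1+\rho$, with eigenvector $\mathbf 1$, and $1-a$. For odd $l$, the matrix $L_l$ does not depend on $l$, and as $\varepsilon\to0$ it tends to
\[
L=\begin{pmatrix}1&-\rho\\a&1-a+\rho\end{pmatrix}.
\]
The characteristic polynomial of $L$ has discriminant $a^2(1-6x+x^2)$, where $x=\rho\kappa_0$.

Suppose $x<3-2\sqrt2$. The identity $a\delta=\rho(1+\delta)(2+\delta)$ shows that $(1,1+\delta)^T$ is an eigenvector of $L$ for the eigenvalue $1-\eta>0$, which is simple. For small $\varepsilon$, let $\xi$ be the nearby eigenvector of $L_1$, normalized by $\beta\xi=1$. Consider the invariant subspace of the vectors $y=v\otimes\mathbf 1+v'\otimes\xi$, where $v$ and $v'$ lie in the spans of the $v^l$ with $l$ even and odd respectively. We have
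\[
Fy=v+v',\qquad v'=\tfrac12(I-C^{k/2})Fy,\qquad\osc(y)=\|v'\|\,|\xi_1-\xi_2| .
\]
Thus $\|v'\|\le\|Fy\|$, with equality when $v=0$. The distortion is therefore $|\xi_1-\xi_2|$, which tends to $\delta<\sqrt2$. By uniqueness this subspace is $\U$, and part 1 follows.

Suppose $3-2\sqrt2<x<3+2\sqrt2$. The eigenvalues of $L$ are non-real conjugates. Their squared modulus is $1-a+\rho+a\rho$, which lies strictly between $(1-a)^2$ and $(1+\rho)^2$. For small $\varepsilon$ the eigenvalues of $L_1$ are also non-real, with modulus strictly between $1-a$ and $1+\rho$. So $T$ has $k/2$ eigenvalues of modulus $1+\rho$, followed by $k$ eigenvalues of equal modulus, and there is no dominant subspace. If $k=2$, then $T$ has two distinct real eigenvalues and one non-real pair. Its only invariant planes with a real basis are $v^0\otimes\mathbb C^2$ and $v^1\otimes\mathbb C^2$, and $F$ is injective on neither. \qed

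\subsection*{Proof of theorem \ref{every}}

Choose nodes $i,i'$ in a block $b$ such that $c=Z_i-Z_{i'}$ has norm $2\kappa$. Since $cB=0$, a node $j$ with $c_j>0$ is not alone in its block. From each such $j$, append an edge of weight $\rho d^{out}_j$ to another node of its block. Append nothing at the other nodes, so that $Q_j=P_j$ there.

Then $(QB)_j$ equals $\mathbf e_{\tau(j)}$ if $c_j>0$, and $\mathbf e_{\tau(j)+1}$ otherwise. By \eqref{rows},
\[
\mathcal S(QB)_i-\mathcal S(QB)_{i'}=\kappa(\mathbf e_{b-1}-\mathbf e_b),
\]
so $\osc\mathcal S(QB)\ge2\kappa$. For an invariant subspace of finite distortion $\Delta$, lemma \ref{ricc} gives
\[
X=\rho\,\mathcal S(QB)+\rho\,\mathcal S(QX-XFQY).
\]
The last term has oscillation at most $\rho\kappa(2\Delta+\Delta(1+\Delta))$, which proves the inequality. Finally, $2-3\Delta-\Delta^2\ge1/4$ when $\Delta\le1/2$. \qed

\subsection*{Proof of theorem \ref{collapse}}

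Let $r\ge1$ and $m=rk$. Let $\xi$ be a sum of $r$ independent uniform variables on $\{0,\dots,k-1\}$. Then $\xi\le m-1$, and $k$ divides $\xi$ with probability $1/k$.

Take the $n=3m-2$ nodes $p_0,\dots,p_{m-1}$ and $q_1,\dots,q_{2m-2}$, and put $q_0=p_0$. Set $\tau(p_i)=i$ and $\tau(q_j)=-j$. Define a chain $P_0$ by the moves $p_i\to p_{i+1}$ for $i<m-1$, $q_j\to q_{j-1}$ for $j\ge1$, and $p_{m-1}\to q_\xi$ with $\xi$ conditioned on $k\mid\xi$. Every move goes to the next block. Put
\[
\rho=k^{1/m}-1\le2(\log k)/m\le6(\log k)/n .
\]
At each $p_i$, append edges of total weight $\rho$, distributed according to the law of $q_{m-1-i+\xi}$ conditioned on $k\nmid\xi$. Call the resulting chain $\hat P_0$.

An excursion of $\hat P_0$ from $p_0$ avoids the appended edges with probability $(1+\rho)^{-m}=1/k$. Its length therefore has the unconditioned law of $m+\xi$. Deleting $p_0$ leaves an acyclic graph, so taking a Schur complement gives
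\[
\det(I-w\hat P_0)=1-\mathbb E\,w^{m+\xi}=1-(w^ks(w))^r,\qquad s(w)=\frac{1+w+\dots+w^{k-1}}k .
\]
Every nonzero eigenvalue $\mu$ thus satisfies $|s(\mu)|=|\mu|^{2k-1}$. Let $l\ne0$ and suppose that $d=|\mu-\lambda_l|\le1$. We have $s(\lambda_l)=0$ and $|s'|\le(k-1)/2$ on the unit disc. Hence
\[
\tfrac{k-1}2\,d\ge(1-d)^{2k-1}\ge1-(2k-1)d .
\]
All eigenvalues of $\hat P_0$ are therefore at distance at least $2/(5k-3)>2/(5k)$ from $\lambda_l$.

In the same way, $\det(I-wP_0)=(1-w)g(w)$, where the coefficient of $w^t$ in $g$ is the probability that an excursion of $P_0$ is longer than $t$. So $1$ is a simple eigenvalue of $P_0$, and the other eigenvalues satisfy
\begin{equation}\label{kem}
\sum_{\mu\ne1}\frac1{1-\mu}=n-1-\frac{g'(1)}{g(1)}\le n-1 .
\end{equation}
An excursion has length at least $m$ and visits each node at most once. Hence $f_i\le1/m$ and $n\|f\|_2^2<3$. All perturbed out-degrees are at least $1$, and all perturbed in-degrees are at most $2+\rho<3$.

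Finally let $W=(1-\varepsilon)P_0+\varepsilon U$, where $U$ moves to a uniform node of the next block, and append the same edges. This is a strongly connected block-cycle. For small $\varepsilon$, the strict inequalities above persist by continuity, and the sum in \eqref{kem} is at most $n$. The eigenvalues $\lambda_1,\dots,\lambda_{k-1}$ contribute $(k-1)/2>0$ to that sum. Proposition \ref{param} gives $\kappa\le n$. \qed

\subsection*{Proof of theorem \ref{recovery}}

\emph{Recovery.} Let the perturbation be benign. The dominant subspace is closed under conjugation. It is therefore the range of a real $Y=B+X$ with $FX=0$ and $\|X\|\le\osc(X)\le1/2$. If $i\sim j$, every $y$ in this subspace with $\|y\|\le1$ satisfies $y_i-y_j\le\frac12\|Fy\|\le\frac12$. So $d(i,j)\le1/2$.

If $i\not\sim j$, let $v$ equal $1$ at $\tau(i)$ and $-1$ elsewhere. Then $y=Yv$ satisfies $\|y\|\le3/2$ and $y_i-y_j\ge1$, so $d(i,j)\ge2/3$. Each cluster formed by the algorithm is therefore a block.

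\emph{Lower bound.} We have $2/15<3-2\sqrt2$ and $\varphi(2/15)=1/2$. Parts 1 and 4 of theorem \ref{main} show that all perturbations with $\rho K\le2/15$ are benign.

\emph{Upper bound.} As $n>k$, the matrix $Z$ has an eigenvalue $1/(1-\mu)$ on $\ker F$, with $|\mu|<1$. Hence $\kappa\ge1/2$. Theorem \ref{every} gives $\rho^*\le2/\kappa$, which suffices if $K\le3000\kappa$. Assume from now on that $K>3000\kappa\ge1500$.

The matrix $D=\operatorname{diag}(u^l)$ preserves oscillations and satisfies $DZ(z)D^{-1}=\lambda_lZ(\lambda_lz)$. Thus $\kappa(\lambda_lz)=\kappa(z)$, and we can choose $z=e^{\ii\theta}$ with $\kappa(z)=K$ and $|\theta|\le\pi/k\le\pi/2$. By the definition of $\kappa(z)$, there is $x\in\ker F$ with $\osc(x)=1$ such that $r=(zI-P)x$ has oscillation $1/K$. As $Fr=0$, we have $\|r\|\le1/K$. The identity $x=Z(1)[r+(1-z)x]$ gives $1\le\kappa(1/K+|\theta|)$, so $|\theta|\ge2999/K$.

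We claim that the convex hull of the entries of $x$ contains the disc of radius $1/4$ about zero. Choose $j$ with $|x_j|\ge1/2$. For each integer $0\le t\le2\pi/|\theta|$, the point $(P^tx)_j$ lies in the hull, and
\[
|(P^tx)_j-z^tx_j|\le t/K<0.01 .
\]
Every direction in the plane makes an angle of at most $\pi/4$ with one of the points $z^tx_j$. So the support function of the hull is everywhere at least $\frac12\cos\frac\pi4-0.01>\frac14$, which proves the claim.

There is therefore a stochastic matrix $Q_1$ with $Q_1x=Kr/4$. Put $\alpha=750/K<1/2$ and
\[
T=P+\frac4KQ_1+\alpha\Pi .
\]
This corresponds to a perturbation of level $754/K$, and $Tx=zx$.

Suppose that this perturbation is benign. By lemma \ref{ricc}, $T$ acts on its dominant subspace as $C+\alpha I+N$, where $N=\frac4KFQ_1Y$ has norm at most $6/K$. Take $l=\lfloor k/2\rfloor$, so that $\operatorname{Re}\lambda_l\le-1/2$. Then
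\[
|\lambda_l+\alpha|\le\sqrt{1-\alpha+\alpha^2}\le1-\alpha/4 .
\]
By lemma \ref{match}, some dominant eigenvalue of $T$ has modulus at most $1-\alpha/4+180/K<1$. Since $|z|=1$, the eigenvector $x$ belongs to the dominant subspace. But $Fx=0$, so the distortion is infinite, a contradiction. Hence $\rho^*\le754/K$ in this case. \qed

\end{document}
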